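\documentclass[a4paper]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\eps{\varepsilon}
\def\ITEM#1{\par\smallskip\noindent\hangindent=1.7\parindent\hangafter1\hbox to
1.7\parindent{\hss\upshape#1\space}\ignorespaces}
\newcommand\A{{\mathcal A}}
\newcommand\B{{\mathcal B}}
\newcommand\C{{\mathcal C}}
\newcommand\D{{\mathcal D}}
\newcommand\K{{\mathcal K}}
\newcommand\LL{{\mathcal L}}
\newcommand\N{{\mathcal N}}
\newcommand\Pic{{\mathcal P}}
\newcommand\Sy{{\mathcal S}}
\newcommand\cl{\mathop{\mbox{\sf cl}}}
\newcommand\supp{\mathop{\mbox{\sf supp}}}

\title{Flat-modular polymatroids are\\ approximately Ramsey}
\author{Claude}
\date{Autonomous unpublished manuscript}

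\begin{document}
\maketitle

\begin{abstract}
We prove that every polymatroid without a non-modular pair of flats has the
approximate Ramsey property in the class of all finite real-valued
polymatroids. For ordered polymatroids we get exactly monochromatic copies
after giving each element an arbitrarily small private part. A polymatroid
that is not sticky fails the approximate Ramsey property, with arbitrarily
many unavoidable colours. For linear polymatroids, and for those on at most
five elements, the property is therefore equivalent to stickiness.
\end{abstract}

\section{Introduction}

Informally, a polymatroid $\A$ is \emph{Ramsey} if every polymatroid $\B$ has
a host $\C$ in which any colouring of the copies of $\A$ leaves some copy of
$\B$ monochromatic. The model is the theorem of Graham, Leeb and Rothschild
\cite{glr} on subspaces of a vector space over a finite field. Without a
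representation there is no ambient space, and the host must be glued together
from copies of $\B$. Ne\v set\v ril, Poljak and Turz\'\i k
\cite{npt81,npt84} developed matroid amalgams for this purpose, and obtained
Ramsey theorems for matroids in which points or two-point lines are coloured.
We know of no such theorem for coloured objects of higher rank.

Gluing leads to \emph{sticky} polymatroids, those over which two extensions
can always be amalgamated. Call a polymatroid \emph{flat-modular} if it has no
non-modular pair of flats. These are sticky. The converse was conjectured for
matroids by Poljak and Turz\'\i k \cite{poljak-turzik}, and for polymatroids
by Csirmaz \cite{one-adhesive}, who verified it for linear polymatroids and on
at most five elements \cite{convolution,five}. Amalgamation is a
well-known necessary condition for Ramsey properties
\cite[Observation 3.6]{survey}, but in general it is not sufficient. It glues
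copies in a tree-like manner, while a host must contain cycles of copies. We
show that flat-modularity is enough for a Ramsey theorem, in every rank and
with no assumption on $\B$.

Ranks are real numbers, so we use the Ramsey property of metric structures
\cite{melleray-tsankov}, in the discrete form found in \cite{flmt}. An
\emph{embedding} is a rank-preserving injection. The \emph{distance} of the
elements $x,y$ of a polymatroid with rank function $f$ is the information
distance
$$
   d(x,y)=2f(\{x,y\})-f(\{x\})-f(\{y\}).
$$
The distance of two embeddings $\alpha,\alpha'$ is
$\max_a d(\alpha(a),\alpha'(a))$. We call $\A$ \emph{approximately Ramsey} if
it satisfies the conclusion of our main theorem.

\begin{theorem}\label{thm:main}
Let $\A$ be flat-modular. For every polymatroid $\B$, integer $k\ge 1$ and
$\eps>0$ there is a polymatroid $\C$ with the following property. Whenever the
embeddings $\A\to\C$ are coloured with $k$ colours, there are an embedding
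$\beta:\B\to\C$ and a colour such that, for every embedding
$\alpha:\A\to\B$, the composition $\beta\alpha$ is within distance $\eps$ of
an embedding of that colour.
\end{theorem}

The error can be moved from the colours to the ranks. Let $\B^\eps$ arise from
$\B$ by adding $\eps|X|$ to the rank of each set $X$. This gives every element
a private part, and changes no modular defect. A polymatroid is \emph{ordered}
if its ground set is linearly ordered.

\begin{theorem}\label{thm:ordered}
Let $\A$ and $\B$ be ordered polymatroids, where $\A$ is flat-modular and has
ground set $A$. For every $k\ge1$ and $\eps>0$ there is an ordered polymatroid
$\C$ with the following property. Whenever its $|A|$-element subsets are
coloured with $k$ colours, there is an increasing embedding
$\beta:\B^\eps\to\C$ such that $\beta\alpha(A)$ has the same colour for all
increasing embeddings $\alpha:\A\to\B$.
\end{theorem}

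Without stickiness one cannot even reduce the number of colours.

\begin{theorem}\label{thm:negative}
Suppose $\A$ is not sticky. For every $k\ge2$ there are $\B$ and $\eps>0$ such
that, for every $\C$, some $k$-colouring of the embeddings $\A\to\C$ has the
following property. For each embedding $\beta:\B\to\C$ and each colour $i$
there is an embedding $\alpha:\A\to\B$ such that all embeddings within
distance $\eps$ of $\beta\alpha$ have colour $i$.
\end{theorem}

Thus the Ramsey property lies between the two sides of the sticky polymatroid
conjecture:
$$
 \text{flat-modular}\;\Rightarrow\;\text{approximately Ramsey}
 \;\Rightarrow\;\text{sticky}.
$$
We do not address the conjecture here. Wherever it holds, Theorem
\ref{thm:main} lists all approximately Ramsey polymatroids; see Corollary
\ref{cor:equivalence}. Theorems \ref{thm:main} and \ref{thm:ordered} are both
false with $\eps=0$. Our hosts are real-valued even when $\A$ and $\B$ are
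matroids, so we make no claim about hosts that are matroids.

\smallskip

The proof uses two known tools. One is the proper amalgam over a flat-modular
restriction \cite{poljak-turzik,oxley,fmadhe}. The other is the partite
construction of Ne\v set\v ril and R\"odl \cite{nr}, iterated as by Hubi\v cka
and Ne\v set\v ril \cite{hn}, so that small pieces of the host map into trees
of copies. Such maps may collapse points. The girth Ramsey theorem
\cite{girth} avoids this, but it needs coloured objects that meet in at most
one point. The main problem is therefore to pass from local rank functions,
which disagree with each other, to a single polymatroid. We do it by averaging
along a tower of Ramsey systems, and then by removing the remaining error in
submodularity, with a tolerance that does not depend on the size of the host.

\smallskip

Ground sets, trees and lattices are finite throughout. Composition of maps is
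written as juxtaposition. For a function $g$ on a lattice put
$$
   \delta_g(X,Y)=g(X)+g(Y)-g(X\vee Y)-g(X\wedge Y).
$$
The function is \emph{submodular} if $\delta_g\ge0$.

Section \ref{sec:definition} fixes the terminology and introduces links, the
maps along which we glue. Section \ref{sec:trees} shows that a tree of
polymatroids has a greatest amalgam. Section \ref{sec:main-lemmas} contains
the partite construction, the averaging and the rounding. The theorems are
proved in Section \ref{sec:final}.


\section{Definitions}\label{sec:definition}

A \emph{polymatroid} $\B=(f,B)$ consists of a ground set $B$ and a monotone
submodular real function $f$ on its subsets with $f(\emptyset)=0$. For any map
$\varphi$ into $B$, the \emph{pullback} $S\mapsto f(\varphi(S))$ is a
polymatroid. The \emph{direct sum} of polymatroids lives on the disjoint union
of their ground sets, and adds up the ranks of the parts. An \emph{amalgam} of
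two extensions of $\B$ whose ground sets meet in $B$ is a common extension on
the union of these sets.

The distance $d$ satisfies the triangle inequality. Replacing an element by
another one at distance zero changes no rank.

\subsection{Flats}

The \emph{closure} $\cl(X)$ is the largest superset of $X$ of rank $f(X)$, and
the \emph{flats} are the closed sets. They form a lattice with meet $X\cap Y$
and join $\cl(X\cup Y)$, on which $f$ is submodular and strictly increasing.
Two subsets form a \emph{modular pair} if
$f(X)+f(Y)=f(X\cup Y)+f(X\cap Y)$. We need the following standard fact.

\begin{proposition}\label{prop:meet}
If $(X,Y)$ is a modular pair, then $\cl(X)\cap\cl(Y)=\cl(X\cap Y)$.
\end{proposition}
\begin{proof}
The left hand side is a flat containing $X\cap Y$, and its rank is at most
$f(X)+f(Y)-f(X\cup Y)=f(X\cap Y)$.
\end{proof}

\subsection{Links}

For $X\subseteq B$ let $\langle X\rangle$ be the sublattice of the lattice of
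flats generated by $\cl(\emptyset)$ and the flats $\cl(x)$ with $x\in X$. A
bijection $\lambda:X\to X'$ between subsets of $B$ is a \emph{link} if
\ITEM{(i)} any two members of $\langle X\rangle$ form a modular pair, and
\ITEM{(ii)} there is a rank-preserving lattice isomorphism
$\langle X\rangle\to\langle X'\rangle$ taking $\cl(x)$ to $\cl(\lambda(x))$
for all $x\in X$.

\smallskip
The empty map is a link. Inverses and restrictions of links are links, and so
is the composition of two links as partial maps.

\begin{proposition}\label{prop:link}
If $\A$ is flat-modular and $\xi,\xi':\A\to\B$ are embeddings, then
$\xi'\xi^{-1}$ is a link.
\end{proposition}
\begin{proof}
Send each flat $F$ of $\A$ to $\cl(\xi(F))$. This map preserves ranks and
joins, and it preserves meets by Proposition \ref{prop:meet}. Hence it is a
rank-preserving isomorphism from the lattice of flats of $\A$ onto
$\langle\xi(A)\rangle$. The same holds for $\xi'$.
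\end{proof}


\section{Trees of polymatroids}\label{sec:trees}

Fix $\B=(f,B)$. By a \emph{tree} we mean a graph-theoretic tree $T$ with a
link $\lambda_{uv}$ for each ordered pair of adjacent nodes, such that
$\lambda_{vu}=\lambda_{uv}^{-1}$. Its set of \emph{points} $|T|$ consists of
the pairs $(u,x)$, where $u$ is a node and $x\in B$, with $(u,x)$ identified
with $(v,\lambda_{uv}(x))$. The class of $(u,x)$ is $[u,x]$. Thus
$[u,x]=[v,y]$ exactly when the composition of the links along the path from
$u$ to $v$ takes $x$ to $y$. In particular, different elements of the same
node give different points. Write $[u,X]=\{[u,x]:x\in X\}$.

An \emph{amalgam of $T$} is a polymatroid on $|T|$ in which $[u,X]$ has rank
$f(X)$ for all $u$ and $X$. The next claim extends the proper amalgam of
\cite{oxley} to trees.

\begin{claim}\label{claim:tree}
Every tree $T$ has an amalgam $\rho_T$ such that $g\le\rho_T$ for every
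amalgam $g$ of $T$.
\end{claim}
\begin{proof}
The link of an edge $e=uv$ identifies a lattice of flats at $u$ with a lattice
of flats at $v$. Call this common lattice $L_e$. A \emph{labelling} $Z$ assigns
a flat $Z_u$ to each node $u$, and a member $Z_e$ of $L_e$ to each edge $e$,
such that $Z_e\subseteq Z_u$ at both ends $u$ of $e$. Its weight is
$$\textstyle
   w(Z)=\sum_u f(Z_u)-\sum_e f(Z_e).
$$
Choose any node $u$ as the root, and let $e(v)$ be the edge from $v$ towards
the root. Then
\begin{equation}\label{eq:root}\textstyle
   w(Z)=f(Z_u)+\sum_{v\ne u}\bigl(f(Z_v)-f(Z_{e(v)})\bigr)\ge f(Z_u).
\end{equation}
Say that $Z$ \emph{covers} $S$ if $S\subseteq\bigcup_u[u,Z_u]$. Let $\rho_T(S)$
be the least weight of a labelling that covers $S$. This function is monotone
and vanishes on $\emptyset$.

Suppose $e=uv$, $Y\in L_e$ and $Y\subseteq Z_u$. Replacing $Z_e$ by
$Z_e\vee Y$ and $Z_v$ by $Z_v\vee Y$ gives a labelling, and by submodularity
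the weight does not increase. So the minimum is attained by a \emph{saturated}
labelling, one that no such step changes. If a saturated labelling covers
$[u,x]$, then $x\in Z_u$, because $\cl(x)$ is passed along every link whose
domain contains $x$.

Let $Z$ and $Z'$ be saturated and optimal for $S$ and $S'$. Their join and
meet, taken at each node and edge, are labellings that cover $S\cup S'$ and
$S\cap S'$, respectively. The node terms of $w$ are submodular, and the edge
terms are modular by the definition of a link. Hence $\rho_T$ is submodular.
By saturation and \eqref{eq:root} we have $\rho_T([u,X])\ge f(X)$. Equality is
shown by the labelling with $Z_u=\cl(X)$ and $\cl(\emptyset)$ everywhere else.
So $\rho_T$ is an amalgam.

Now let $g$ be any amalgam. For $e=uv$ and $Y\in L_e$, the two subsets of $|T|$
that represent $Y$ at $u$ and at $v$ have the same closure in $g$. Indeed, this
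is true for the generators of $L_e$, it is preserved by joins, and it is
preserved by meets according to Proposition \ref{prop:meet} applied in $g$.
Take a labelling $Z$ that covers $S$, and add the sets $[v,Z_v]$ one at a time,
moving away from the root. When $v$ is reached, $[v,Z_{e(v)}]$ is already in
the closure, so $g$ grows by at most $f(Z_v)-f(Z_{e(v)})$. By \eqref{eq:root},
$g(S)\le w(Z)$.
\end{proof}


\section{Main lemmas}\label{sec:main-lemmas}

Fix ordered polymatroids $\A$ and $\B=(f,B)$ with $\A$ flat-modular, a
non-empty set $\Xi$ of increasing embeddings $\A\to\B$, the number $k$ of
colours, and a positive number $r\ge f(B)$.

\subsection{Ramsey systems}

A \emph{system} $\Sy=(V,\K)$ is a set $V$ of points with a non-empty set $\K$
of injections $B\to V$, called \emph{copies}, whose ranges cover $V$. No rank
function is given on $V$. The \emph{faces} of the copy $\beta$ are the maps
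$\beta\xi:A\to V$ with $\xi\in\Xi$. The system is \emph{Ramsey} if for every
$k$-colouring of its faces there is a copy whose faces have the same colour.
By Ramsey's theorem, the increasing injections of $B$ into a sufficiently large
ordered set $V_0$ form a Ramsey system $\Sy_0$.

A \emph{morphism} from $\Sy'=(V',\K')$ to $\Sy$ is a map $\psi:V'\to V$ with
$\psi\beta\in\K$ for all $\beta\in\K'$. A \emph{tree in $\Sy$} is a tree $T$ in
which each node $u$ carries a copy $\beta_u\in\K$, such that
$\beta_v\lambda_{uv}=\beta_u$ on the domain of $\lambda_{uv}$. Different nodes
may carry the same copy. The rule $[u,x]\mapsto\beta_u(x)$ defines the
\emph{natural map} $|T|\to V$.

Given a morphism $\psi:\Sy'\to\Sy$, call $W\subseteq V'$ \emph{tree-like} if
there are a tree $T$ in $\Sy$ and a map $\tau:W\to|T|$ such that every
$\beta\in\K'$ has a node $u$ which carries $\psi\beta$ and satisfies
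$$
   \tau(\beta(x))=[u,x]\quad\text{whenever }\beta(x)\in W.
$$
We say that $(T,\tau)$ is a \emph{witness} for $W$, and that $u$ \emph{serves}
$\beta$. The empty set is tree-like: take a node for each copy, and connect the
nodes by empty links.

The next lemma is a variant of the iterated partite construction of \cite{hn};
see also \cite[Appendix A]{survey}. We give a full proof, as we need trees that
are glued along links only.

\begin{lemma}\label{lemma:partite}
For every Ramsey system $\Sy$ and every $n$ there is a Ramsey system with a
morphism to $\Sy$ for which all sets of at most $n$ points are tree-like.
\end{lemma}
\begin{proof}
For $n=0$ take $\Sy$ itself. Let $n\ge1$, and let $\psi:\Sy'\to\Sy$ work for
$n-1$, where $\Sy'=(V',\K')$. A \emph{picture} is a system $\Pic$ with a
morphism $\pi:\Pic\to\Sy'$. Tree-like sets of a picture are understood with
respect to $\psi\pi$. The first picture $\Pic_0$ has point set $\K'\times B$
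and copies $x\mapsto(\beta,x)$, and $\pi(\beta,x)=\beta(x)$. Its copies are
disjoint, so all of its subsets are tree-like.

\smallskip
\emph{The construction.}
We process the faces of $\Sy'$ one after the other. Let $F$ be the next face,
and let $\Pic$ be the current picture, with point set $P$. Let $\Sigma$ be the
non-empty set of faces $\omega$ of $\Pic$ with $\pi\omega=F$. A \emph{line} is
a word $\ell\in(\Sigma\cup\{*\})^N$ with at least one star, and $\ell[\omega]$
is the word obtained by writing $\omega$ for each star. By the Hales--Jewett
theorem \cite{hj} we can choose $N$ so that for every $k$-colouring of
$\Sigma^N$ there is a line $\ell$ for which all $\ell[\omega]$ have the same
colour.

For each line $\ell$ define an injection $\iota_\ell$ on $P$. If $\pi(y)=F(a)$
for some $a\in A$, then $\iota_\ell(y)\in P^N$ is given by
$$
   \iota_\ell(y)_t=\begin{cases} y &\text{if }\ell_t=*,\\
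                      \ell_t(a) &\text{otherwise.}\end{cases}
$$
For all other $y$ let $\iota_\ell(y)$ be the new point $(\ell,y)$. The next
picture $\Pic'$ has point set $\bigcup_\ell\iota_\ell(P)$, and its copies are
the maps $\iota_\ell\beta$, where $\beta$ is a copy of $\Pic$. Put
$\pi'(\iota_\ell(y))=\pi(y)$, which is well defined. Note that a common point
of $\iota_\ell(P)$ and $\iota_{\ell'}(P)$, $\ell\ne\ell'$, lies over $F(A)$.

The face $\iota_\ell\omega$ depends only on the word $\ell[\omega]$. So for
every $k$-colouring of the faces of $\Pic'$ there is an $\ell$ such that the
faces $\iota_\ell\omega$, $\omega\in\Sigma$, have the same colour. Now colour
the last picture, and apply this observation backwards through all steps. We
get a morphism from $\Pic_0$ to the last picture under which the colour of a
face of $\Pic_0$ depends only on its image in $\Sy'$. This defines a colouring
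of the faces of $\Sy'$. A monochromatic copy in $\Sy'$ lifts to $\Pic_0$, hence
the last picture is Ramsey.

It remains to check that if all sets of at most $n$ points are tree-like in
$\Pic$, then the same holds in $\Pic'$. Let $W$ be such a set in $\Pic'$.

\smallskip
\emph{Case 1: no $\iota_\ell(P)$ contains $W$.}
Each $W_\ell=W\cap\iota_\ell(P)$ has fewer than $n$ points, so
$\pi'(W_\ell)\subseteq V'$ has a witness $(T_\ell,\tau_\ell)$. Write
$F=\gamma\xi$ with $\gamma\in\K'$ and $\xi\in\Xi$, and let $u_\ell$ serve
$\gamma$ in $T_\ell$. Take the disjoint union of the trees $T_\ell$, and add a
node $u$ carrying $\psi\gamma$. Join $u$ to each $u_\ell$ by the identity map
of $\xi(A)$, which is a link by Proposition \ref{prop:link}. Put
$\tau=\tau_\ell\pi'$ on $W_\ell$. This is consistent: a point that belongs to
two of the sets $W_\ell$ lies over some $F(a)$, and both definitions send it to
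$[u,\xi(a)]$. The copy $\iota_\ell\beta$ meets $W$ inside $W_\ell$, so it is
served by the node that serves $\pi\beta$ in $T_\ell$.

\smallskip
\emph{Case 2: $W=\iota_\ell(W_0)$ for some $\ell$ and $W_0\subseteq P$.}
Start with a witness $(T_0,\tau_0)$ for $W_0$, and put
$\tau=\tau_0\iota_\ell^{-1}$. We attach further trees to $T_0$ until every copy
$\iota_{\ell'}\beta$ is served. Let $X$ be the set of those $x\in B$ for which
$\iota_{\ell'}\beta(x)\in W$. For $x\in X$ define $y_x\in W_0$ by
\begin{equation}\label{eq:same}
   \iota_\ell(y_x)=\iota_{\ell'}(\beta(x)).
\end{equation}
If $\ell$ and $\ell'$ have a star in the same position, then \eqref{eq:same}
gives $y_x=\beta(x)$. In this case the node serving $\beta$ in $T_0$ also
serves $\iota_{\ell'}\beta$.

Otherwise pick $t$ and $t'$ with $\ell_t=*$ and $\ell'_{t'}=*$. Then $\ell'_t$
and $\ell_{t'}$ belong to $\Sigma$. Write $\ell'_t=\gamma\xi$ and
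$\ell_{t'}=\gamma'\xi'$, where $\gamma,\gamma'$ are copies of $\Pic$ and
$\xi,\xi'\in\Xi$. For $x\in X$ the point \eqref{eq:same} lies over some $F(a)$,
and its coordinates $t$ and $t'$ show that
$$
   y_x=\gamma\xi(a),\qquad \beta(x)=\gamma'\xi'(a).
$$
The set $\beta(X)$ has at most $n$ points, so it has a witness $(T',\tau')$.
Let $u$ serve $\gamma$ in $T_0$, and let $u'$ and $v$ serve $\gamma'$ and
$\beta$ in $T'$. Attach $T'$ by an edge from $u$ to $u'$ with the link
$\xi'\xi^{-1}$. The result is a tree in $\Sy$, since
$\pi\gamma\xi=F=\pi\gamma'\xi'$. For $x\in X$ we now have
$$
   [v,x]=\tau'(\beta(x))=[u',\xi'(a)]=[u,\xi(a)]=\tau_0(y_x),
$$
so $v$ serves $\iota_{\ell'}\beta$.
\end{proof}

Call a morphism $\psi:\Sy'\to\Sy$ \emph{$m$-good} if the following holds for
any copies $\beta_1,\dots,\beta_m$ of $\Sy'$, not necessarily distinct. There
is a tree $T$ in $\Sy$ with at most $2m$ nodes, there are nodes $u_j$ carrying
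$\psi\beta_j$, and there is a map $\tau:\bigcup_j\beta_j(B)\to|T|$ with
$\tau(\beta_j(x))=[u_j,x]$ for all $j$ and $x$.

\begin{claim}\label{claim:good}
For every Ramsey system $\Sy$ and every $m\ge1$ there is a Ramsey system with
an $m$-good morphism to $\Sy$.
\end{claim}
\begin{proof}
Apply Lemma \ref{lemma:partite} with $n=m|B|$. Take a witness for
$\bigcup_j\beta_j(B)$, and mark a node $u_j$ serving $\beta_j$ for each $j$.
Keep the smallest subtree containing the marked nodes. Then suppress each
unmarked node of degree two by composing its two links. The identifications
between marked nodes do not change. All leaves are marked, and the unmarked
nodes have degree at least three, so there are at most $2m$ nodes.
\end{proof}

\subsection{Averaging}

For a system $(V,\K)$ consider the disjoint union $U=\K\times B$ of its copies.
The \emph{image} of $(\beta,x)\in U$ is $\beta(x)\in V$. For $S\subseteq U$ put
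$S_\beta=\{x:(\beta,x)\in S\}$ and $\supp S=\{\beta:S_\beta\ne\emptyset\}$, and
let
$$\textstyle
   S^+=\bigcup_{\beta\in\supp S}\{\beta\}\times\cl(S_\beta).
$$

\begin{lemma}\label{lemma:average}
For every $\eta>0$ there are a Ramsey system $(V,\K)$ with a morphism to
$\Sy_0$, and a monotone function $g$ from the subsets of $U$ to $[0,r]$, such
that
\ITEM{(i)} $g(S)+g(S')\ge g((S\cup S')^+)+g(S\cap S')-\eta$ for all $S,S'$;
\ITEM{(ii)} $g(S)=f(X)$ whenever $|\supp S|\le|B|+2$ and the image of $S$ is
$\beta(X)$, where $\beta\in\K$ and $X\subseteq B$.
\end{lemma}
\begin{proof}
Choose an integer $n\ge 2r/\eta$, and put $m_i=8^{n-i}(|B|+2)$. By Claim
\ref{claim:good} there are Ramsey systems and morphisms
$$
   \Sy_0\leftarrow\Sy_1\leftarrow\dots\leftarrow\Sy_n=(V,\K)
$$
such that $\Sy_i\to\Sy_{i-1}$ is $4m_i$-good. Let $\pi_i(S)$ be the image of
$S\subseteq U$ in $\Sy_i$.

For $0\le i\le n$ define $g_i(S)$ as follows. If $|\supp S|>m_i$, then
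$g_i(S)=r$. Otherwise $g_i(S)$ is the minimum of $r$ and of the numbers
$\rho_T(Q)$, where $T$ is a tree in $\Sy_i$ with at most $m_i$ nodes, and
$Q\subseteq|T|$ is sent onto a superset of $\pi_i(S)$ by the natural map. Each
$g_i$ is monotone. A tree in $\Sy_i$ projects to a tree in $\Sy_{i-1}$, so
$g_{i-1}\le g_i$.

Let $i\ge1$, let $J$ be a non-empty set of at most $4m_i$ copies of $\Sy_i$,
and let $W$ be the union of their ranges. Goodness gives a tree $T^*$ in
$\Sy_{i-1}$ with at most $m_{i-1}$ nodes and a map $\tau:W\to|T^*|$. The
pullback $G$ of $\rho_{T^*}$ along $\tau$ is a polymatroid on $W$ with three
properties.
\ITEM{(a)} $G(\beta(X))=f(X)$ for $\beta\in J$ and $X\subseteq B$.
\ITEM{(b)} If $\pi_i(S)\subseteq W$ and $|\supp S|\le m_{i-1}$, then
$g_{i-1}(S)\le G(\pi_i(S))$.
\ITEM{(c)} If $T$ and $Q$ are as in the definition of $g_i(S)$, and $T$ carries
only copies from $J$, then $G(\pi_i(S))\le\rho_T(Q)$.

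\smallskip\noindent
Here (a) holds as $\rho_{T^*}$ is an amalgam. For (b), use $T^*$ and
$\tau(\pi_i(S))$ in the definition of $g_{i-1}(S)$. For (c), pull $G$ back to
$|T|$ along the natural map. By (a) this is an amalgam of $T$, so it is at most
$\rho_T$ by Claim \ref{claim:tree}.

We show that submodularity holds at the cost of one level:
\begin{equation}\label{eq:cross}
   g_i(S)+g_i(S')\ge g_{i-1}((S\cup S')^+)+g_{i-1}(S\cap S').
\end{equation}
If a term on the left equals $r$, this follows from monotonicity and
$g_{i-1}\le g_i\le r$. Otherwise both supports have at most $m_i$ members, and
both values are attained by trees. Let $J$ consist of the copies carried by
these two trees and of the projections to $\Sy_i$ of the copies in the two
supports. By (c), and as $G$ is a polymatroid, the left hand side of
\eqref{eq:cross} is at least
$$
   G(\pi_i(S\cup S'))+G(\pi_i(S\cap S')).
$$
By (a), the first term does not change when $S\cup S'$ is replaced by
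$(S\cup S')^+$. Now (b) gives \eqref{eq:cross}.

Next let $S$, $\beta$ and $X$ be as in (ii), and let $i\ge1$. A one-node tree
shows that $g_i(S)\le f(X)$. For any $T$ and $Q$ in the definition of $g_i(S)$,
let $J$ consist of the copies carried by $T$ and the projection of $\beta$.
Then (a) and (c) give $f(X)=G(\pi_i(S))\le\rho_T(Q)$. Hence $g_i(S)=f(X)$.

Put $g=(g_1+\dots+g_n)/n$. It is monotone and satisfies (ii). Sum
\eqref{eq:cross} over $1\le i\le n$. Since $g_0+\dots+g_{n-1}\ge ng-r$, we get
(i) with error at most $2r/n\le\eta$.
\end{proof}

\subsection{Rounding}

The system in Lemma \ref{lemma:average} grows as $\eta$ decreases. It is
therefore essential that the tolerance in the next lemma does not depend on the
lattice.

\begin{lemma}\label{lemma:round}
For all positive $r,s,\Delta,\theta$ there is an $\eta>0$ with the following
property. Let $\LL$ be a lattice with least element $0$, and let
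$\D\subseteq\LL$ be non-empty and closed downwards. Suppose that
\ITEM{(i)} $\sigma$ is a submodular function on $\LL$ with $\sigma(0)=0$,
$\sigma\le s$ on $\D$, and $\sigma(Y)-\sigma(X)\ge\Delta$ whenever $X<Y$;
\ITEM{(ii)} $g:\LL\to[0,r]$ is monotone, $g(0)=0$, $\delta_g\ge-\eta$
everywhere, and $\delta_g(X,Y)\ge0$ whenever $X\vee Y\in\D$.

\smallskip\noindent
Then there is a monotone submodular function $h$ on $\LL$ such that
$h=g+\theta\sigma$ on $\D$, and $h\le g+\theta\sigma$ wherever $\sigma\le s$.
\end{lemma}
\begin{proof}
Let $c(t)=\kappa\,2^{t/\Delta}$ for $0\le t\le s+2\Delta$, and continue $c$
along its tangent for larger $t$. Choose $\kappa>0$ so small that
$c'\le\theta/2$ and $c(s)\le\theta\Delta/2$. Then
$\varphi(t)=\theta t-c(t)$ is concave, with slope at least $\theta/2$. Put
$R=r+1$, choose $0<q<1$ with $(1-q^s)R\le\kappa$, and let
$\eta=(1-q^\Delta)^2$.

First we repair submodularity. Put $e=R-g$ and
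$$
   \tilde g=R-q^{\sigma}e.
$$
As $e$ is decreasing and $e\ge1$, the function $\tilde g$ is monotone. Also
$0\le\tilde g-g\le\kappa$ wherever $\sigma\le s$. Let $X$ and $Y$ be
incomparable, and put $t=\sigma(X\wedge Y)$, $a=q^{\sigma(X)-t}$ and
$b=q^{\sigma(Y)-t}$. Then $a,b\le q^\Delta$, and
$q^{\sigma(X\vee Y)-t}\ge ab$ as $\sigma$ is submodular. Therefore
\begin{align*}
 q^{-t}\delta_{\tilde g}(X,Y)
   &\ge e(X\wedge Y)+ab\,e(X\vee Y)\\
   &\qquad -a\,e(X)-b\,e(Y)\\
   &=\delta_g(X,Y)-(1-ab)\,e(X\vee Y)\\
   &\qquad +(1-a)\,e(X)+(1-b)\,e(Y)\\
   &\ge-\eta+(1-a)(1-b)\,e(X\vee Y)\ge0.
\end{align*}
So $\tilde g$ is submodular.

Next we restore the values on $\D$. Let $E=c(\sigma)-(\tilde g-g)$ on $\D$, and
$E=0$ elsewhere. Since $c\ge\kappa$, we have $0\le E\le c(\sigma)$, and
$E\le c(s)$ everywhere. Define
$$
   h=\tilde g+\varphi(\sigma)+E.
$$
Then $h=g+\theta\sigma$ on $\D$. Outside $\D$ we have
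$h=\tilde g+\theta\sigma-c(\sigma)$, which is at most $g+\theta\sigma$ if
$\sigma\le s$.

Let $X<Y$. If $Y\in\D$, then $h(X)\le h(Y)$ by (i) and (ii). Otherwise
$h(Y)-h(X)\ge\theta\Delta/2-E(X)\ge0$. So $h$ is monotone.

Finally let $X,Y$ be incomparable, with $t$ as above. If $X\vee Y\in\D$, then
$\delta_h=\delta_g+\theta\delta_\sigma\ge0$ at $(X,Y)$. Otherwise
$$
  \delta_h(X,Y)\ge\delta_{\varphi(\sigma)}(X,Y)-E(X\wedge Y).
$$
We know that $\sigma(X\vee Y)\le\sigma(X)+\sigma(Y)-t$, and that
$\sigma(X),\sigma(Y)\ge t+\Delta$. As $\varphi$ is increasing and concave,
\begin{align*}
  \delta_{\varphi(\sigma)}(X,Y)
   &\ge 2\varphi(t+\Delta)-\varphi(t)-\varphi(t+2\Delta)\\
   &=c(t)-2c(t+\Delta)+c(t+2\Delta).
\end{align*}
The last expression is non-negative, which suffices if $X\wedge Y\notin\D$. If
$X\wedge Y\in\D$, then $t\le s$, and it equals $c(t)\ge E(X\wedge Y)$.
\end{proof}


\section{Ramsey polymatroids}\label{sec:final}

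In the proofs of Theorems \ref{thm:main} and \ref{thm:ordered} we assume that
$A\ne\emptyset$ and that there is at least one embedding $\alpha$ of the kind
considered. Otherwise the statements are trivial.

\subsection{The approximate Ramsey property}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\B_0=(f_0,B_0)$ be the given polymatroid, and order $A$ arbitrarily. Let
$\B=(f,B)$ be the pullback of $\B_0$ to $B=A\times B_0$, ordered
lexicographically. Each embedding $\alpha:\A\to\B_0$ gives the increasing
embedding $\xi_\alpha(a)=(a,\alpha(a))$ into $\B$. Let $\Xi$ be the set of
these maps, and let $r=f(B)+1$.

Choose $\Delta>0$ such that $f(Y)-f(X)\ge\Delta$ for all flats
$X\subsetneq Y$ of $\B$. Put $s=2r$ and $\theta=\eps/(2r+2)$. Take $\eta$ from
Lemma \ref{lemma:round}; we may assume $\eta\le\theta$. Then take $(V,\K)$ and
$g$ from Lemma \ref{lemma:average}.

Let $\LL$ be the lattice of all families $Z=(Z_\beta)_{\beta\in\K}$ of flats of
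$\B$, and put $\sigma(Z)=\sum_\beta f(Z_\beta)$. Let $\D$ consist of the
families with at most one member of positive rank. Put
$$\textstyle
   S(Z)=\bigcup_{\beta:\,f(Z_\beta)>0}\{\beta\}\times Z_\beta,
$$
and write $g(Z)$ for $g(S(Z))$. We have $S(Z\vee Z')=(S(Z)\cup S(Z'))^+$ and
$S(Z\wedge Z')\subseteq S(Z)\cap S(Z')$. So Lemma \ref{lemma:average} shows
that $g$ is monotone on $\LL$, that $\delta_g\ge-\eta$, and that $g=\sigma$ on
$\D$. Let $h$ be given by Lemma \ref{lemma:round}. Define $\C$ on
$U=\K\times B$ by the rank function
$$
   S\mapsto h\bigl((\cl(S_\beta))_{\beta\in\K}\bigr)/(1+\theta).
$$
This is a polymatroid. As $h=(1+\theta)\sigma$ on $\D$, the map
$\hat\beta(x)=(\beta,x)$ is an embedding $\B\to\C$ for each $\beta\in\K$.

We claim that two elements $(\beta,x)$ and $(\beta',x')$ with the same image in
$V$ are within distance $\eps$. Let $S$ consist of these elements, and let $Z$
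be the family of the closures of its parts. By Lemma \ref{lemma:average}(ii),
$g(S)=f(x)=f(x')$. Part (i) of the same lemma with $S'=S$ gives
$g(Z)\le g(S^+)\le f(x)+\eta$. Since $\sigma(Z)\le2f(x)\le s$, we get
$h(Z)\le(1+2\theta)f(x)+\eta$. So the distance is
$$
   \frac{2h(Z)}{1+\theta}-2f(x)\le2(\theta r+\eta)\le\eps.
$$

Now colour the embeddings $\A\to\C$. For each face of $(V,\K)$ choose one way
of writing it as $\beta'\xi'$, and give it the colour of the embedding
$\hat\beta'\xi'$. As the system is Ramsey, all faces of some copy $\beta$ have
the same colour $i$. By the claim above, each $\hat\beta\xi_\alpha$ is within
distance $\eps$ of an embedding of colour $i$. Fix $a_0\in A$, and embed $\B_0$
into $\C$ by $x\mapsto\hat\beta(a_0,x)$. The composition of this embedding with
$\alpha$ is at distance zero from $\hat\beta\xi_\alpha$, so it has the required
property.
\end{proof}

\subsection{Ordered polymatroids}

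\begin{proof}[Proof of Theorem \ref{thm:ordered}]
Let $\Xi$ be the set of all increasing embeddings $\A\to\B$, and let
$r=f(B)+1$. Take $\eta$ from Lemma \ref{lemma:round} with $s=|B|$, $\Delta=1$
and $\theta=\eps$. Then take $(V,\K)$ and $g$ from Lemma \ref{lemma:average}.
Choose one preimage in $U$ for each point of $V$, and in this way regard $V$ as
a subset of $U$.

Let $\LL$ be the lattice of all subsets of $V$, let $\sigma$ be the
cardinality, and let $\D$ consist of the sets $\beta(X)$ with $\beta\in\K$ and
$X\subseteq B$. By Lemma \ref{lemma:average}, $\delta_g\ge-\eta$ on $\LL$, and
$g(\beta(X))=f(X)$. So Lemma \ref{lemma:round} gives a polymatroid $\C=(h,V)$
with $h(\beta(X))=f(X)+\eps|X|$. That is, every copy is an embedding
$\B^\eps\to\C$.

Order $V$ so that the morphism to $\Sy_0$ is weakly increasing. The copies of
$\Sy_0$ are increasing, hence so are those in $\K$. Given a colouring of the
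$|A|$-element subsets, colour each face by the colour of its range. As the
system is Ramsey, some copy is monochromatic.
\end{proof}

If the elements of $\B$ already have private parts, there is no error at all.

\begin{corollary}\label{cor:exact}
Suppose the rank function of $\A$ is additive, and
$f(B)>f(B\setminus\{x\})$ for every $x\in B$. Then Theorem \ref{thm:ordered}
holds with $\B$ itself in place of $\B^\eps$.
\end{corollary}
\begin{proof}
For small $\eps>0$ the function $f(X)-\eps|X|$ is a polymatroid $\B_0$, and
$\B=\B_0^\eps$. We may assume that $\A$ embeds into $\B$. Then
$\A=\A_0^\eps$, where $\A_0$ is additive, and thus flat-modular. The embeddings
$\A\to\B$ are exactly the embeddings $\A_0\to\B_0$. Apply Theorem
\ref{thm:ordered} to $\A_0$ and $\B_0$.
\end{proof}

In general $\eps$ cannot be zero. Let $\A$ be the free matroid on three
elements. Let $\B$ be the simple rank-3 matroid on $x<y<z<y'$ whose only
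three-point line is $\{x,y,y'\}$. Given $\C$, order its flats linearly, and
colour an independent triple $(u,v,w)$ according to whether $\cl(\{u,v\})$
precedes $\cl(\{u,w\})$. Triples at distance zero get the same colour. In every
copy of $\B$ the triples $(x,y,z)$ and $(x,z,y')$ get different colours. So
Theorems \ref{thm:main} and \ref{thm:ordered} both fail for $\eps=0$.

\subsection{Polymatroids that are not sticky}

The standard colouring argument \cite[Observation 3.6]{survey} turns two
extensions without an amalgam into two unavoidable colours. Convexity provides
as many such extensions as we wish.

\begin{claim}\label{claim:many}
If $\A$ is not sticky, then for every $k$ it has extensions
$\N_1,\dots,\N_k$, no two of which have an amalgam.
\end{claim}
\begin{proof}
Let $(f_1,A\cup X)$ and $(f_2,A\cup Y)$ be extensions without an amalgam. For
$0\le t\le1$ and $j=1,2$ the function
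$$
   f_j^t(S)=t f_j(S)+(1-t)f_j(S\cap A)
$$
is also an extension of $\A$. Let $\Omega$ be the set of pairs $(t,t')$ for
which $f_1^t$ and $f_2^{t'}$ have an amalgam. It is the projection of a
polytope, so it is a convex polygon. It contains $(0,0)$, $(1,0)$ and $(0,1)$,
as elements of rank zero can always be added, but it does not contain $(1,1)$.
Hence $\mu(t)=\max\{t':(t,t')\in\Omega\}$ is concave and piecewise linear on
$[0,1]$, with $\mu(1)<\mu(0)$. So $\mu$ is strictly decreasing on its last
linear piece.

Choose $t_1<\dots<t_k$ in this piece, and let $\N_i$ be an amalgam belonging to
$(t_i,\mu(t_i))$, with fresh copies of $X$ and $Y$. Suppose $i<j$, and $\N_i$
and $\N_j$ have an amalgam. Restrict it to $A$, the copy of $X$ in $\N_j$, and
the copy of $Y$ in $\N_i$. This shows $(t_j,\mu(t_i))\in\Omega$, contradicting
$\mu(t_i)>\mu(t_j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:negative}]
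Take $\N_1,\dots,\N_k$ from Claim \ref{claim:many}. For $i\ne j$ consider the
polymatroids on the disjoint union of the ground sets of $\N_i$ and $\N_j$
that extend both. They form a compact set. In each of them the two embeddings
of $\A$ are at positive distance, as otherwise deleting one copy of $A$ would
give an amalgam. So there is an $\eps>0$ such that all these distances exceed
$2\eps$. Taking pullbacks, we see that in any polymatroid an embedding of $\A$
that extends to $\N_i$ is at distance more than $2\eps$ from one that extends
to $\N_j$.

Let $\B$ be the direct sum of the $\N_i$, and let $\alpha_i$ be the inclusion
of $\A$ in the $i$-th summand. Given $\C$, assign colour $i$ to each embedding
$\A\to\C$ within distance $\eps$ of one that extends to an embedding of $\N_i$.
By the triangle inequality no embedding gets two colours. Colour the others
arbitrarily. For every embedding $\beta:\B\to\C$ the map $\beta\alpha_i$
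extends to $\N_i$, so all embeddings within distance $\eps$ of it have colour
$i$.
\end{proof}

\subsection{Linear and small polymatroids}

Following \cite{five}, a polymatroid is \emph{linear} if every non-modular pair
$X,Y$ of its subsets admits a one-point extension whose new element lies in the
closures of $X$ and of $Y$, but not in that of $X\cap Y$. Non-negative
combinations of linearly representable polymatroids are linear \cite{five}.

\begin{corollary}\label{cor:equivalence}
Suppose $\A$ is linear, or has at most five elements. Then the following are
equivalent:
\ITEM{(i)} $\A$ is flat-modular;
\ITEM{(ii)} $\A$ is approximately Ramsey;
\ITEM{(iii)} $\A$ is sticky.
\end{corollary}
\begin{proof}
Theorem \ref{thm:main} gives (i) $\rightarrow$ (ii), and Theorem
\ref{thm:negative} gives (ii) $\rightarrow$ (iii). Under either assumption on
$\A$, a non-modular pair of flats implies the existence of a non-principal
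modular cut \cite{five}. Such a cut rules out stickiness by
\cite[Theorem 2]{convolution}. This gives (iii) $\rightarrow$ (i).
\end{proof}


\end{document}
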